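# Sharp Capacity Laws for Physical Stochastic Reservoir Computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir computer with $n$ binary outputs offers $2^n$ product signals to its readout, and its information processing capacity (IPC) measures how many of them survive noise. Polloreno argued that the IPC of every physical stochastic reservoir is polynomial in $n$. We determine the largest IPC of classical or quantum reservoirs built from $k$-body gates with local noise of rate $\varepsilon$, with no assumption on memory or running time. There is a sharp transition at $\varepsilon=1-1/k$. Above it, the largest IPC is polynomial for digital inputs and $n^{\Theta(\log n)}$ for analog inputs, and we find the leading constant in both exponents. At the transition it is $\exp\Theta(n^{1/3})$ and $\exp\Theta(n^{1/3}\log^{2/3}n)$, respectively. Below it, it is $2^{\Theta(n)}$. We also show that the polynomial bound, in the generality first claimed, fails at every constant noise rate below one.

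## I. Introduction

A reservoir computer feeds a time series into a dynamical system and trains only a linear map on the measured signals. The IPC [1] counts the independent functions of the input history that this map can reconstruct. If all products of $n$ measured bits are used, it can be as large as $2^n$. The main theorem of Polloreno [2] states that it is only $\mathrm{poly}(n)$ for stochastic reservoirs that have polynomial memory and are generated by polynomial-size circuits of $k$-body gates. No degree is given, and the argument treats the input history as a single real variable.

In this paper we keep the whole history and compute the largest possible IPC. Each site is replaced by a fixed state with probability $\varepsilon$ after each layer of gates. The answer depends on
$$\kappa=k(1-\varepsilon),$$
the mean number of intact wires leaving a $k$-body gate.

Our main result, Theorem IV.4, gives matching upper and lower bounds for every $\kappa$. Take one layer per time step and $\kappa<1$. For inputs from an alphabet of $M$ letters we prove
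$$\mathrm{IPC}\le e^3M\,n^{\ln M/\ln(1/\kappa)},$$
and we show that this degree is optimal. Neither fading memory nor a bound on the running time is assumed. For analog inputs the optimum is quasi-polynomial. At $\kappa=1$ both optima are stretched exponentials with exponent $1/3$, and for $\kappa>1$ they are exponential. The upper bounds hold for quantum circuits, and classical circuits attain them.

Our second result, Theorem IV.5, shows that the statement in [2] needs additional hypotheses: a bank of noisy shift registers with logarithmic memory already has superpolynomial IPC. Corollary IV.6 gives two conditions under which the polynomial bound does hold for analog inputs.

## II. Background

The IPC was introduced by Dambre et al. [1] and extended to noisy systems by Hu et al. [3] and by Polloreno, Wang and Tezak [4]. Equation (1) below comes from [3] and is also the starting point of [2]. Ehlers, Nurdin and Soh [5] observed that the argument of [2] concerns only a single run. We treat repeated runs in Section V. Baumann, Stein and Linnhoff-Popien [6] bound the memory time of a depolarized reservoir in terms of its supply of fresh qubits. We allow an unlimited supply and bound the total nonlinear capacity.

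The closest result on circuits is due to Razborov [7]. He showed that above depolarizing rate $1-1/k$, a circuit of arbitrary $k$-qubit gates forgets its initial state after $O(\log n)$ layers. Related path-counting and percolation bounds appear in [8, 9], and a directed percolation transition for random circuits with erasures is studied in [10]. Forgetting in trace distance does not by itself give a polynomial IPC, since an event of probability $\delta$ can contribute as much as $\delta2^n$. We therefore bound exponential moments of the number of disjoint paths through the circuit.

Several other ingredients are borrowed. The sum in Lemma III.2(a) is Shtarkov's [11], and Górecki et al. [12] used it to bound the information available about one continuous parameter. Randomly wired restoring layers go back to von Neumann [13] and are analyzed for a single stored bit in [14]. Storage at constant rate by repeated decoding of a sparse code is due to Taylor [15], and we use the expander codes of [16].

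We use two standard inequalities for finitely many independent bits [17]. The *Harris inequality* says that the probability of an intersection of decreasing events is at least the product of their probabilities. The *van den Berg–Kesten (BK) inequality* says that the probability that several increasing events occur with pairwise disjoint witnesses is at most the product of their probabilities.

Implied constants may depend on all fixed parameters, and $n$ is taken large in asymptotic statements.

## III. Reservoir Computers

Write $\mathbf u=(u_0,\dots,u_{T-1})$ for the input history, where $u_j$ is the input $j$ steps before the readout. It has an arbitrary distribution $\mu$, and a bar denotes the average over $\mu$. The reservoir returns $x\in\{0,1\}^n$ with probability $p_x(\mathbf u)$. The products of the bits span all functions $g(x)$.

**Definition III.1** [1, 3, 4]. The capacity for a target $y(\mathbf u)$ with $\overline{y^2}=1$ is $C[y]=1-\min_g\mathbb E\,(y(\mathbf u)-g(x))^2$. The IPC is the sum of $C[y]$ over an orthonormal basis of $L^2(\mu)$.

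The minimizer is $g(x)=\overline{yp_x}/\overline{p_x}$, so $C[y]=\sum_x(\overline{yp_x})^2/\overline{p_x}$. Parseval's identity gives
$$\mathrm{IPC}=\sum_x\overline{p_x^2}\,\big/\,\overline{p_x},\tag{1}$$
where terms with $\overline{p_x}=0$ are omitted.

**Lemma III.2.**

(a) $\mathrm{IPC}\le\sum_x\sup_{\mathbf u}p_x(\mathbf u)\le2^n$.

(b) If $f(\mathbf u)$ is uniform on $K$ values and can be guessed from $x$ with probability $P$, then $\mathrm{IPC}\ge KP^2$.

*Proof.* Part (a) follows from $\overline{p_x^2}\le\overline{p_x}\sup p_x$. For (b), let $g(x)$ be the guess. Applying Cauchy–Schwarz twice and using $\sum_x\overline{p_x}=1$ gives
$$P=\sum_x\overline{p_x\,1[f=g(x)]}\le K^{-1/2}\sum_x\big(\overline{p_x^2}\big)^{1/2}\le(\mathrm{IPC}/K)^{1/2}.\qquad\square$$

We next make the circuit model of [2] explicit.

**Definition III.3.** A *physical stochastic reservoir* has $n$ qubits in a fixed initial state. It applies $D$ layers in each time step and is finally measured in the computational basis. A layer has three parts:

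1. The sites are partitioned into blocks of at most $k$. An arbitrary channel, called a gate, acts on each block.
2. Each site is independently replaced by a fixed state $\sigma$ with probability $\varepsilon$.
3. The sites are permuted.

Gates may depend on the current input, while partitions and permutations may not. The reservoir is *autonomous* if all layers are the same function of the current input.

Classical stochastic circuits are a special case. The choice $\sigma=I/2$ is depolarizing noise, $\sigma=|0\rangle\langle0|$ is *reset noise*, and $\varepsilon=0$ leaves only the randomness of gates and measurement. We write $\theta=1-\varepsilon$, so that $\kappa=k\theta$.

**Definition III.4.** *Digital* inputs take $M$ values, and the gates depend on them arbitrarily. *Analog* inputs lie in $[0,1]^m$, and every gate has slope at most $L$:
$$\tfrac12\|\mathcal G_u-\mathcal G_v\|_\diamond\le L\|u-v\|_\infty.$$
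In either case, $\mathrm{IPC}^*(n)$ is the supremum of the IPC over circuits, initial states, $\sigma$, $T$ and $\mu$.

The condition $L=\mathrm{poly}(n)$ expresses the polynomial sensitivity used in [2]. A mixture of two fixed gates with weights $q(u)$ and $1-q(u)$ has slope at most the Lipschitz constant of $q$.

## IV. The Capacity Has a Sharp Noise Threshold

Number the layers backward from the readout, so that $u_j$ drives layers $jD+1,\dots,(j+1)D$. The $n$ wires leaving layer $i$ form *level* $i$. A wire is *open* if noise does not replace it. Wires are open independently with probability $\theta$, and all paths run forward in time.

A gate is *live* if an open path leads from it to the readout. Let $Z_j\le nD$ be the number of live gates in the layers driven by $u_j$.

Given $h\ge1$, put $J=hD$. A *crossing* is an open path with one wire on each of the levels $J,\dots,1$. Let $F$ be the largest number of wire-disjoint crossings. If $T\le h$, set $F=0$, and set $Z_j=0$ for $j\ge T$.

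We need three lemmas. The first charges recent inputs to the gates that sense them, and charges all older inputs together to a cut.

**Lemma IV.1.** Let $R(z)=M$ for digital inputs and $R(z)=e(1+4^kLz)^m$ for analog inputs. For every $h\ge1$,
$$\mathrm{IPC}\le\mathbb E\Big[4^F\prod_{j<h}R(Z_j)\Big].$$

*Proof.* Let $p_x^\omega$ be the output probabilities given the set $\omega$ of open wires. Then $\sup p_x\le\mathbb E_\omega\sup p_x^\omega$. By Lemma III.2(a), it suffices to bound $\sum_x\sup p_x^\omega$ for each $\omega$.

Call a wire *blocked* if it discards its state and prepares a fixed one. The output does not depend on gates from which every path to the readout meets a blocked wire. To see this, take these gates from the latest to the earliest. Each has all its outputs discarded, so by trace preservation it can be replaced by discarding its inputs. In particular, we may replace every gate that is not live by the identity.

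Write $\mathcal A\preceq\mathcal B$ if $\mathcal B-\mathcal A$ is completely positive. For completely positive maps, this order is preserved by composition and tensor products. Let $\mathcal D$ be the completely depolarizing channel. On one qubit $\mathcal D$ is the average of the four Pauli conjugations, so $\mathrm{id}\preceq4\mathcal D$.

In dimension $d\le2^k$, the Choi matrix of $\mathcal D$ is $I/d$. The Choi matrix of $\mathcal G_u-\mathcal G_v$ has norm at most $d\|\mathcal G_u-\mathcal G_v\|_\diamond$. Hence
$$\mathcal G_u\preceq\mathcal G_v+2\cdot4^kL\|u-v\|_\infty\,\mathcal D.\tag{2}$$

For each $j<h$, divide the range of $u_j$ into cells. In the digital case the cells are the $M$ letters. In the analog case use $\lceil4^kLZ_j\rceil^m$ equal cubes, or a single cell if $Z_j=0$. On a cube with center $v$, Eq. (2) bounds each live gate by $\mathcal G_v+\mathcal D/Z_j$. This is $1+1/Z_j$ times a channel that depends only on the cell. The $Z_j$ factors multiply to at most $e$.

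By Menger's theorem, some set of $F$ wires meets every crossing. Bound the identity on each of them by $4\mathcal D$. Every path from a layer older than $J$ is now blocked, so the inputs $u_h,u_{h+1},\dots$ have no effect on the bounding circuit.

It follows that each choice of $h$ cells has a single probability distribution $Q$ such that $p_x^\omega(\mathbf u)\le4^Fe^hQ(x)$ for all histories in those cells. The factor $e^h$ is absent in the digital case. Summing over $x$ and over the choices of cells proves the lemma. $\square$

**Lemma IV.2.** For $s\ge1$ we have $\mathbb E\,s^F\le\exp[(s-1)n\pi_J]$, where $\pi_J=\kappa^J$ if $\kappa<1$, and $\pi_J=64/J^2$ if $\kappa=1$ and $k\ge2$.

*Proof.* For a wire $e$ on level $l=\lceil J/2\rceil$, let $A_e$ be the increasing event that a crossing uses $e$. We claim that $\Pr(A_e)\le\pi_J$. There are at most $k^{J-1}$ candidate paths through $e$, each open with probability $\theta^J$. This settles the case $\kappa<1$.

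For $\kappa=1$, let $t_i$ be the supremum, over all circuits and gates, of the probability that an open path of $i$ wires starts at the gate. Put $t_0=1$. A given outgoing wire starts an open path of $i+1$ wires with probability at most $t_i/k$. The Harris inequality therefore gives
$$t_{i+1}\le1-(1-t_i/k)^k\le1-(1-t_i/2)^2=t_i-t_i^2/4.$$
By induction, $t_i\le4/(i+4)$. The same bound holds for paths ending at a gate. The parts of a crossing before and after $e$ use different levels, so
$$\Pr(A_e)\le\frac4{l+3}\cdot\frac4{J-l+4}\le\frac{64}{J^2}.$$

A family of $F$ disjoint crossings yields $\binom Ff$ sets of $f$ wires on level $l$ whose events $A_e$ have disjoint witnesses. By the BK inequality, $\mathbb E\binom Ff\le(n\pi_J)^f/f!$. Now expand $s^F=\sum_f\binom Ff(s-1)^f$. $\square$

For the lower bounds we use delay lines. A *line* of width $W$ and length $J$ is a sequence of $J$ noisy classical layers on $W$ bits, called *stages* and numbered forward. The first stage overwrites all bits according to the input, and the other stages ignore the input.

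A line defines an autonomous reservoir on $JW$ bits. Take $J$ registers, let register $i$ always apply stage $i$, and wire it into register $i+1$ modulo $J$. Once $TD\ge J$, the readout contains, for each $i\le J$, the output of stage $i$ in a run of the line driven by $u_{\lfloor(i-1)/D\rfloor}$. These runs are independent given $\mathbf u$. Several lines can be placed side by side, with unused sites ignored.

An *OR line* has reset noise and $w$ gates of $k$ bits in each stage. Each gate of the first stage independently *fires* with a probability $q$ that depends on the input. It writes $1^k$ if it fires and $0^k$ otherwise. Every later gate writes the OR of its inputs to all its outputs. If $q=0$, all outputs are zero.

**Lemma IV.3.** Let $\kappa\le1$ and $w\ge2J^2\kappa^{-J}$. An OR line of length $J$ can be wired so that, whenever $q\ge2J\kappa^{-J}/w$, the outputs of all its stages are nonzero with probability at least $1/4$.

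*Proof.* By monotonicity we may assume that $wq=\nu:=2J\kappa^{-J}$. Choose the permutations independently and uniformly, and attach a fictitious stage $J+1$. Let $N_i(g)$ count the open paths from firing gates to a gate $g$ of stage $i+1$, and let $N_i=\sum_gN_i(g)$. Then $\mathbb EN_i=\nu\kappa^i$, and the desired event is $N_J>0$. Put
$$Q_i=\kappa^{-2i}\,\mathbb EN_i^2,\qquad V_i=\kappa^{-i}\,\mathbb E\sum_gN_i(g)^2.$$
Initially $Q_0\le\nu^2+\nu$ and $V_0=\nu$.

We have $N_{i+1}=\sum_gN_i(g)B_g$, where the $B_g$ are independent binomial variables with mean $\kappa$ and variance at most $\kappa$. Thus
$$Q_i\le Q_{i+1}\le Q_i+\kappa^{-i-1}V_i.$$
Two paths that enter the same gate either share their last wire or arrive on distinct wires. Two given distinct wires enter the same gate with probability $(k-1)/(kw-1)\le1/w$. Thus
$$V_{i+1}\le V_i+\kappa^{i+1}Q_i/w.$$
These inequalities give $V_i\le\nu+JQ_J/w$ for $i\le J$, and then
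$$Q_J\le\nu^2+\nu+J\kappa^{-J}\big(\nu+JQ_J/w\big)\le2\nu^2+Q_J/2.$$
Hence $\Pr(N_J>0)\ge\nu^2/Q_J\ge1/4$. Some fixed wiring does at least as well as the average. $\square$

**Theorem IV.4.** Fix $k\ge2$, $0\le\varepsilon<1$, $D\ge1$, $M\ge2$, $m\ge1$ and $a\ge0$, and let $L=n^a$. For $\kappa<1$ put $\gamma=D\ln(1/\kappa)$. Then $\ln\mathrm{IPC}^*(n)$ is given by the following table.

| | Digital inputs | Analog inputs |
|---|---|---|
| $\kappa<1$ | $\dfrac{\ln M}{\gamma}\ln n+O(\ln\ln n)$ | $\dfrac{m(2a+1)}{2\gamma}\ln^2n+O(\ln n\ln\ln n)$ |
| $\kappa=1$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/3}\ln^{2/3}n)$ |
| $\kappa>1$ | $\Theta(n)$ | $\Theta(n)$ |

For digital inputs and $\kappa<1$, the bound $\mathrm{IPC}\le e^3Mn^{(\ln M)/\gamma}$ holds for every $n$.

All lower bounds are attained by classical reservoirs with reset noise and i.i.d. inputs. These can be taken autonomous when $\kappa\le1$, and also when the inputs are analog and $a>0$.

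*Proof of the upper bounds.* For $\kappa>1$, use $\mathrm{IPC}\le2^n$. For $\kappa\le1$, Lemmas IV.1 and IV.2 give
$$\ln\mathrm{IPC}\le h\ln R(nD)+3n\pi_{hD}.\tag{3}$$
If $\kappa=1$, take $h=\lceil n^{1/3}\rceil$ for digital inputs and $h=\lceil(n/\ln n)^{1/3}\rceil$ for analog inputs. If $\kappa<1$, take $h=\lceil(\ln n)/\gamma\rceil$, or $h=1$ when $n=1$. Then $n\pi_J\le1$, and Eq. (3) gives the digital bound.

The analog bound for $\kappa<1$ requires the decay of $Z_j$. Let $Y_i$ be the number of live gates in layer $i$, with $Y_0=n$. Given levels $1,\dots,i$, the variable $Y_{i+1}$ is dominated by a binomial variable with parameters $kY_i$ and $\theta$. For $0\le\lambda\le1/J$, therefore,
$$\mathbb Ee^{\lambda Y_{i+1}}\le\mathbb Ee^{\kappa(e^\lambda-1)Y_i}\le\mathbb Ee^{\kappa(1+1/J)\lambda Y_i}.$$
Iterate from $\lambda=1/(3J)$ and use $(1+1/J)^J<3$. This gives $\mathbb Ee^{Y_i/(3J)}\le e^{n\kappa^i/J}$ for $i\le J$. By Markov's inequality, outside an event of probability at most $Je^{-\ln^3n}$,
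$$Y_i\le3n\kappa^i+3J\ln^3n\qquad\text{for all }i\le J.$$
Since $ne^{-\gamma j}\ge1$ for $j<h$, this implies $Z_j=O(ne^{-\gamma j}\ln^4n)$. The product $\Pi=\prod_{j<h}R(Z_j)$ then satisfies
$$\begin{aligned}\ln\Pi&\le m\sum_{j<h}\big[(a+1)\ln n-\gamma j\big]+O(\ln n\ln\ln n)\\&=\frac{m(2a+1)}{2\gamma}\ln^2n+O(\ln n\ln\ln n).\end{aligned}\tag{4}$$
We always have $\Pi\le R(nD)^h=e^{O(\ln^2n)}$, so the exceptional event contributes $o(1)$ to $\mathbb E\Pi^2$. Finally,
$$\mathrm{IPC}\le(\mathbb E\,16^F)^{1/2}(\mathbb E\,\Pi^2)^{1/2},$$
and $\mathbb E\,16^F\le e^{15}$ by Lemma IV.2.

*Proof of the lower bounds.* In each case we decode part of the history and apply Lemma III.2(b).

**Digital inputs, $\kappa<1$.** Let the inputs be uniform, and set
$$h=\lfloor(\ln n-5\ln\ln n)/\gamma\rfloor,\qquad J=hD,\qquad w=\lceil2J^2e^{\gamma h}\rceil.$$
Give each letter $b=\lceil4\ln(2h)\rceil$ OR lines of length $J$, with $q=1$ on that letter and $q=0$ on the others. This uses $O(h^4e^{\gamma h})=o(n)$ bits.

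For each $j<h$, the lines of the letter $u_j$ all show zero at stage $jD+1$ with probability at most $(3/4)^b\le1/(2h)$. The lines of the other letters always show zero there. All $h$ inputs are thus recovered with probability at least $1/2$, and $\mathrm{IPC}\ge M^h/4$.

**Analog inputs, $\kappa<1$.** Let the inputs be uniform on $[0,1]^m$. Set $h=\lfloor(\ln n-8\ln\ln n)/\gamma\rfloor$ and $w=\lfloor n/\ln^5n\rfloor$. For $j<h$ put
$$J_j=jD+1,\qquad q_j=\frac{2J_j\kappa^{-J_j}}w,\qquad r_j=\max\Big\{0,\Big\lfloor\log_2\frac L{8mq_j}\Big\rfloor\Big\}.$$
Then $w\ge2J_j^2\kappa^{-J_j}$, so Lemma IV.3 applies with threshold $q_j$.

Let $E_i\subset[0,1]$ be the set of numbers whose $i$th binary digit is zero. For each $j<h$, each coordinate $v$ of the input and each $1\le i\le r_j$, use $\lceil\ln n\rceil$ OR lines of length $J_j$ with
$$q=\min\{1,\;L\,\mathrm{dist}(v,E_i)\}.$$
The slope is at most $L$, and the total size is $O(w\ln^4n)=o(n)$. Guess that a digit of $u_j$ is one exactly when one of its lines has a nonzero final output. Zero digits are always guessed correctly.

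With probability at least $1-2m2^{r_j}q_j/L\ge3/4$, every coordinate of $u_j$ is at distance at least $q_j/L$ from all multiples of $2^{-r_j}$. (If $r_j=0$ there is nothing to decode.) Every digit equal to one then has $q\ge q_j$. The probability that any such digit is missed is at most $mr_j(3/4)^{\ln n}\le1/4$.

Each $j$ therefore succeeds with probability at least $1/2$, independently of the others, and
$$\mathrm{IPC}\ge4^{-h}\prod_{j<h}2^{mr_j}.$$
Since $r_j\ln2\ge(a+1)\ln n-\gamma j-O(\ln\ln n)$, this matches Eq. (4).

**The critical point, $\kappa=1$.** Let each input carry $r$ uniform bits. For digital inputs take $r=1$ and use two letters. For analog inputs take $r=\lfloor\frac14\log_2n\rfloor$, and let the first coordinate be uniform on the multiples of $2^{-r}$ in $[0,1)$.

Let $h$ be the largest integer with $10kr(hD)^3\le n$. Give each of the $r$ bits five OR lines with $J=hD$ and $w=2J^2$. These occupy $10krJ^3\le n$ sites. Use $q=1/J$ if the bit is one and $q=0$ otherwise. In the analog case, linear interpolation between grid points has slope at most $2^r/J\le1\le L$.

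Guess that a bit of $u_j$, for $j<h$, is one exactly when one of its lines is nonzero at stage $jD+1$. Given $\mathbf u$, the $rh$ guesses are independent. Each is correct with probability at least $1-(3/4)^5>3/4$. Hence
$$\mathrm{IPC}\ge2^{rh}(3/4)^{2rh}=(9/8)^{rh},\qquad rh=\Theta(n^{1/3}r^{2/3}).$$

**The case $\kappa>1$.** This requires error correction and is proved in the Appendix. $\square$

Superpolynomial capacity does not depend on reset noise, on interactions, or on a specially designed input encoding.

**Theorem IV.5.** Fix any $0<\varepsilon<1$ and any $\sigma$. There is an autonomous reservoir with $D=1$, memory $O(\ln n)$, and single-site gates affine in a scalar input, whose IPC under i.i.d. uniform inputs is $n^{\Omega(\ln n)}$.

*Proof.* Use one line of length $J=\lfloor\ln n/(4\ln(1/\theta))\rfloor$ and width $W=\lfloor n/J\rfloor$. Its first stage sets each bit to one independently with probability $u$, and the other stages are idle. The measured bits of stage $j+1$ are then independent, with mean
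$$\theta^{j+1}u_j+(1-\theta^{j+1})\langle1|\sigma|1\rangle.$$
Their average gives an unbiased estimate of $u_j$ with variance at most $\theta^{-2J}/W=O(n^{-1/2}\ln n)$. By Chebyshev's inequality, its error exceeds $n^{-1/5}$ with probability $O(n^{-1/10}\ln n)$.

Divide $[0,1]$ into $K=\lfloor n^{1/6}\rfloor$ equal intervals. The input $u_j$ lies within $n^{-1/5}$ of an endpoint with probability $O(n^{-1/30})$. By a union bound, the intervals containing all $J$ inputs are identified with probability $1-o(1)$. Lemma III.2(b) gives $\mathrm{IPC}\ge(1-o(1))K^J$. $\square$

This reservoir meets the conditions of [2] on circuit size, sensitivity and memory. Each past input contributes a polynomial factor, and these factors multiply. A polynomial bound returns when only boundedly many factors remain.

**Corollary IV.6.** Consider analog inputs with $L=n^a$, and let the depth $D=D(n)$ be at most polynomial.

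(a) At any noise rate, a reservoir whose output depends only on the last $h$ inputs has $\mathrm{IPC}\le e^h(1+4^kLDn)^{mh}$.

(b) If $k\ge2$ and $\kappa<1$, then $\ln\mathrm{IPC}^*(n)=\Theta(\ln n+D^{-1}\ln^2n)$. Thus $\mathrm{IPC}^*$ is polynomial if and only if $D=\Omega(\ln n)$.

*Proof.* For (a), fix the older inputs, absorb their layers into the initial state, and apply Lemma IV.1 with $T=h$.

The upper bound in (b) is Eq. (3) with $h=\lceil(\ln n)/\gamma\rceil$. For the lower bound, use the analog construction for $\kappa<1$ with exactly those $j\ge0$ for which $\kappa^{-J_j}\le\sqrt n$. There are $\Theta(1+D^{-1}\ln n)$ of them, and each has $J_j=O(\ln n)$ and $r_j=\Theta(\ln n)$. $\square$

## V. Connections to Learning Theory

Our upper bounds hold for every input distribution, so they also limit classification. A class $\mathcal H$ *shatters* the histories $\mathbf u^1,\dots,\mathbf u^N$ at width $\eta$ if there are thresholds $t_i$ with the following property. For every $s\in\{\pm1\}^N$, some $f\in\mathcal H$ satisfies $s_i(f(\mathbf u^i)-t_i)\ge\eta$ for all $i$. The largest such $N$ is the fat-shattering dimension $\mathrm{fat}_\eta(\mathcal H)$ [18].

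**Corollary V.1.** Run a reservoir $S$ times independently on the same history, and allow arbitrary joint processing of the outcomes. The resulting IPC is at most $\mathrm{IPC}^*(Sn)$. The class $\mathcal H$ of expected values of $[0,1]$-valued readouts satisfies
$$\mathrm{fat}_\eta(\mathcal H)\le\mathrm{IPC}^*(Sn)/\eta^2.$$

*Proof.* The $S$ runs form one reservoir on $Sn$ sites, which proves the first claim. Let $p_x$ be its output probabilities, and let $\mu$ be uniform on $N$ shattered histories. Averaging over uniform signs gives
$$N\eta\le\mathbb E_s\sum_x\Big|\sum_is_ip_x(\mathbf u^i)\Big|\le\sqrt N\sum_x\big(\overline{p_x^2}\big)^{1/2}\le\sqrt{N\cdot\mathrm{IPC}}.\qquad\square$$

For $\kappa<1$, polynomially many repetitions therefore leave the digital capacity polynomial and the analog capacity quasi-polynomial.

## VI. Discussion

The exponents have a simple interpretation. For $\kappa<1$, at most about $ne^{-\gamma j}$ gates that sensed $u_j$ remain connected to the readout. A digital input supplies at most a factor $M$, however many such gates there are. An analog input can be resolved more finely as their number grows, which produces the second logarithm. At $\kappa=1$, a path through $J$ layers must survive in both directions from its midpoint. About $n/J^2$ disjoint paths do so, and they must carry $J$ inputs, which gives $J\approx n^{1/3}$.

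The upper bounds apply to every noise state and every geometry. The matching lower bounds use reset noise and unrestricted wiring. We do not locate the transition for depolarizing noise alone, or for circuits on a lattice. For $\kappa>1$ with digital inputs, or with $a=0$, the construction with $\ln\mathrm{IPC}=\Omega(n)$ uses time-dependent gates. For autonomous reservoirs in these cases we prove only $\Omega(n/\ln n)$.

## VII. Conclusion

We have determined the growth of the largest IPC of noisy $k$-body reservoirs on both sides of the noise rate $1-1/k$ and at that rate itself. At fixed depth per input, the polynomial law proposed in [2] holds for the whole class exactly when the inputs are digital and the noise exceeds this rate, and its degree is then $(\ln M)/\gamma$. In every regime, classical circuits match the quantum upper bounds to the precision of Theorem IV.4.

## Appendix: Proof of Theorem IV.4 for $\kappa>1$

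We use reset noise. The function $\phi(x)=\theta[1-(1-x)^k]$ is increasing and strictly concave on $[0,1]$, with $\phi(0)=0$ and $\phi'(0)=\kappa>1$. It therefore has a fixed point $x_*\in(0,\theta]$ that attracts all of $(0,1]$.

A *bundle* is a group of $B$ bits, where $k$ divides $B$. Its *density* is its fraction of ones. It is *off* if its density is zero and *on* if its density is at least $x_*/2$.

**Lemma A.1.** Fix $\eta>0$ and a finite list of formulas in AND and OR, without constants. For every sufficiently large $\tau$, and then every sufficiently large $B$, there is a randomly wired circuit of $\tau$ noisy layers on $O(B)$ bits, with an input bundle for each variable and an output bundle for each formula. For every initial configuration it has the following properties.

(a) Read the off inputs as 0 and all others as 1. Every output whose formula is false is then off.

(b) Read the on inputs as 1 and all others as 0. With probability at least $1-\eta$, every output whose formula is true is then on.

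*Proof.* Compute the formulas by a fixed layered circuit of COPY, AND, OR and idle gates, each acting on at most two bits. COPY overwrites a spare bit. Apply this circuit bitwise to bundles. In each remaining layer, *restore* every output bundle by splitting it into groups of $k$ and writing the OR of each group to all its bits. Permute every bundle independently and uniformly before each layer. The operations are monotone and noise only removes ones, which proves (a).

On densities $x$ and $y$, one noisy layer produces density $\theta x$ for COPY and idle gates, $\theta xy$ for AND, $\theta(x+y-xy)$ for OR, and $\phi(x)$ for restoration. The mean square error in each case is $O(1/B)$, uniformly in the configuration. Indeed, any two gates see boundedly many samples drawn without replacement, and these are within $O(1/B)$ of independent samples in total variation.

These maps are continuous and monotone. In the limit $B\to\infty$, a true formula therefore has density at least some fixed $c>0$ before restoration. The iterates of $\phi$ carry $c$ to $x_*$. Choosing first $\tau$ and then $B$ proves (b). $\square$

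We also use the standard existence of bipartite expanders [16]. There are constants $d\ge3$ and $\delta>0$ such that, for every large even $N$, some simple bipartite graph has $N$ variables of degree $d$ and $N/2$ checks of degree $2d$, and every set $E$ of at most $\delta N$ variables has at least $3d|E|/4$ neighbors.

Counting edges shows that at least $d|E|/2$ checks meet such a set $E$ exactly once. Hence at least half the members of $E$ lie in a check containing no other member. The binary code defined by the parity checks thus has distance greater than $\delta N$. It contains linearly independent words $g_1,\dots,g_{N/2}$.

**Storing a codeword.** Give each variable $v$ two bundles, $y_{v,0}$ and $y_{v,1}$. Keep a private copy of this pair for $v$ and for every variable that shares a check with $v$. When a codeword $c$ is stored, all copies of $y_{v,1-c_v}$ are off. Call $v$ *missing* if some copy of $y_{v,c_v}$ is not on.

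In one *round*, a separate circuit from Lemma A.1 for each $v$ reads its private copies. It produces all new copies of
$$y'_{v,\beta}=y_{v,\beta}\vee\bigvee_{C\ni v}\ \bigvee_{z}\ \bigwedge_{v'\in C\setminus\{v\}}y_{v',z_{v'}},\qquad\beta=0,1.$$
Here $C$ runs over checks, and $z$ runs over assignments to $C\setminus\{v\}$ of parity $\beta$. Take $\eta=\delta/4$, and take $\tau$ to be a multiple of $D$. The formulas have bounded size, so $\tau$ and $B$ are constants and the memory occupies $O(N)$ bits.

By (a), the wrong bundles stay off. Say that a circuit *fails* if the conclusion of (b) is violated. Unless its circuit fails, a variable is not missing after the round if it was not missing before, or if one of its checks contained no other missing variable. Thus a missing set $E$ with $|E|\le\delta N$ becomes a set of size at most $|E|/2$ plus the number of failures.

Given the past, the circuits fail independently, each with probability at most $\delta/4$. By Hoeffding's inequality, the bound $|E|\le\delta N$ survives the round except with probability $e^{-\delta^2N/8}$. While this bound holds, the bundles that are not off reveal all but at most $\delta N$ coordinates of $c$. They therefore determine $c$.

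**Writing the inputs.** Let each input carry one uniform bit. Start from the zero codeword, with its bundles full of ones. In round $i\le N/2$, insert one layer just before restoration. If the current input bit is one, this layer exchanges the bundles $y'_{v,0}$ and $y'_{v,1}$ bitwise for every $v$ in the support of $g_i$. Otherwise it is idle. For analog inputs, interpolate linearly between these two gates in the first coordinate, which gives slope at most one.

Apart from the exchange, this layer acts on densities as an idle layer. The analysis above therefore applies, with $g_i$ added to the stored codeword when the input bit is one.

After $N/2$ rounds the codeword determines $N/2$ independent input bits. It is decoded with probability at least $1-Ne^{-\delta^2N/8}$. Fix a wiring that does at least as well as this average. With $N=\Theta(n)$, Lemma III.2(b) gives
$$\mathrm{IPC}\ge(1-o(1))2^{N/2}=2^{\Omega(n)}.$$

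**The autonomous version.** Let each input carry $r=O(\ln n)$ uniform bits. Choose $N=\Theta(\ln n)$ with $N\ge2r$ and $e^{-\delta^2N/8}\le n^{-3}$.

Form a line whose first stage writes the bundles of a codeword encoding these $r$ bits. Since $\theta\ge x_*$, for large $B$ each variable is then missing independently with probability at most $\delta/4$. Follow this stage by $\Theta(n/\ln n)$ storage rounds, so that the associated autonomous reservoir fits on $n$ bits.

For some fixed wiring, a run on a uniform input is decodable at the end of every round except with probability at most $n^{-2}$. At the readout, the ends of different rounds carry different inputs. A union bound and Lemma III.2(b) give
$$\ln\mathrm{IPC}=\Omega(rn/\ln n).$$
We may always take $r=1$. For analog inputs with $a>0$, take $r=\lfloor a\log_2n\rfloor$, place the inputs on a grid of spacing $2^{-r}$, and interpolate the first-stage gates linearly. Their slope is at most $2^r\le L$, and $\ln\mathrm{IPC}=\Omega(n)$. $\square$
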